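# Denoising Is Essentially the Only Tractable Inverse Problem for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model solves one inverse problem by construction: it samples from $p(x\mid y)$ when $y$ is $x$ plus isotropic Gaussian noise. Gupta, Jalal, Parulekar, Price and Xun showed that inpainting, in contrast, is intractable for some priors if one-way functions exist. We ask which measurement processes fall on which side, and find that essentially everything other than denoising is hard.

For linear measurements $y=Ax+\beta g$, the answer depends on one number $\kappa\in[0,d]$, which measures the spread of the singular values of $A/\beta$. If $\kappa=O(1)$, posterior sampling takes polynomial time for every prior with an accurate score network. If $\kappa\ge d^{\Omega(1)}$ and one-way functions exist, it takes superpolynomial time for some such prior. In particular, hardness sets in at condition number $1+d^{-1/2+o(1)}$. We also prove hardness for every nondegenerate pixelwise channel that is not a reparametrization of additive Gaussian noise.

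The main tool is a code of length $n$ whose message passes from decodable to statistically hidden when the noise grows by a factor $1+n^{-1/2+\alpha}$, for any fixed $\alpha>0$, and whose posterior can be computed efficiently at every noise level.

## 1 Introduction

A diffusion model for a distribution $p$ on $\mathbb R^d$ is a family of networks approximating the scores $s_\sigma=\nabla\log p_\sigma$, where $p_\sigma=p*\mathcal N(0,\sigma^2I)$. Running the reverse diffusion from pure noise produces a sample of $p$. Running it from an observation $z=x+\mathcal N(0,\sigma^2I)$ produces a sample of $p(x\mid z)$. Both take polynomial time for any $p$, provided the scores are accurate in $L^2$ [CCL+23, BDDD24].

Much of the appeal of these models lies in reusing them, without retraining, for other measurements such as blur, subsampling, uneven sensor noise or quantization. Gupta et al. [GJP+24] proved that this is not always possible. They built a prior with accurate score networks for which sampling given a noisy subset of the coordinates inverts a one-way function.

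Their theorem concerns one operator, chosen so that half of the construction is invisible. In applications the operator is fixed by the instrument. So the question one would like answered is:

> *For which measurement processes can every diffusion model be turned into an efficient posterior sampler?*

One might expect a large class. An invertible operator discards nothing. If it is also well conditioned, its output lies between two denoising problems with almost the same noise level, and the model solves both. Under further conditions on the prior, good conditioning does yield efficient samplers [BH24]. Similarly, one might expect that replacing Gaussian noise by Laplace noise changes little.

We show that the class contains **almost nothing beyond Gaussian denoising itself**. Posterior sampling is hard even if every pixel is observed and half of the pixels have a noise level $1+d^{-0.49}$ times that of the others.

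**Precise statements.** We work in the framework of [GJP+24].

**Definition 1.1 (Well-modeled).** A distribution $p$ on $\mathbb R^d$ is *$C$-well-modeled* if its covariance satisfies $\|\Sigma\|=O(1)$ and, for each $\sigma\in[d^{-C},d^C]$, some ReLU network $\hat s_\sigma$ of polynomial size and polynomially bounded weights satisfies
$$\mathbb E_{p_\sigma}\|\hat s_\sigma-s_\sigma\|^2<d^{-C}\sigma^{-2}.$$

**Definition 1.2 (Posterior sampler).** An algorithm is a *$(\tau,\delta)$-posterior sampler* if, with probability $1-\delta$ over the measurement $y$ of $x\sim p$, its output $\hat x$ can be coupled to $x\sim p(\cdot\mid y)$ with $\Pr[\|\hat x-x\|>\tau]<\delta$.

A *linear measurement model* is $y=Ax+\beta\,\mathcal N(0,I_m)$ with $\|A\|\le1$ and $m,1/\beta\le \mathrm{poly}(d)$. We measure its distance from denoising as follows.

**Definition 1.3 (Anisotropy).** Let $\theta_1\ge\dots\ge\theta_d\ge0$ be the singular values of $A/\beta$, padded with zeros. The *anisotropy* of the model is
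$$\kappa=\min_{\theta\ge0}\sum_{i=1}^d \phi(\theta_i,\theta),\qquad \phi(a,b)=\frac{(a-b)^2}{1+a^2+b^2}.$$

| Measurement | $\kappa$ |
|---|---|
| Denoising, $A=I$ | $0$ |
| $m$ orthonormal rows (inpainting, MRI), $\beta\le1$ | $\Theta(\min(m,d-m))$ |
| Circular convolution with a fixed filter having at least two nonzero taps | $\Theta(d\min(1,\beta^{-2}))$ |
| Half the singular values $1$, half $1-\varepsilon$, $\beta=1$ | $\Theta(d\varepsilon^2)$ |

Bounded anisotropy is harmless.

**Theorem 1.4 (Upper Bound).** *For all constants $C\ge1$ and $\delta\in(0,1)$ there is a constant $C'$ such that the following holds. If $\beta\ge d^{-C}$ and $\kappa\le C\log d$, then every centered $C'$-well-modeled distribution has a $(d^{-C},\delta)$-posterior sampler running in time $d^{O(1+\kappa)}$.*

Our main result is that any polynomial amount of anisotropy makes the problem hard, whatever the operator.

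**Theorem 1.5 (Lower Bound).** *Assume one-way functions exist, and fix $\gamma>0$. For every linear measurement model with $\kappa\ge d^\gamma$ there is a distribution on $\mathbb R^d$, $C$-well-modeled for every constant $C$, for which $(\beta\kappa^{1/10},\frac1{10})$-posterior sampling takes superpolynomial time.*

The tolerance has to scale with $\beta$, because $A^{-1}y$ is within $O(\beta\sqrt d)$ of $x$ when $A$ is close to the identity. For the operator and noise level of [GJP+24], our tolerance exceeds their $\frac1{10}$.

**Theorem 1.6 (Lower Bound: Exponential Hardness).** *Assume that some length-preserving one-way function on $k$ bits takes time $2^{\Omega(k)}$ to invert with probability $\frac12$, and fix $\alpha,\gamma>0$. For every linear measurement model with $\kappa\ge d^\gamma$ there is a distribution, $C$-well-modeled for every $C$, for which $(\frac\beta{10},\frac1{10})$-posterior sampling takes time at least $2^{\kappa^{1-\alpha}}$.*

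A square matrix with condition number $1+\varepsilon$ has $\kappa\le d\varepsilon^2$. Together with the last row of the table, this gives a sharp exponent.

**Corollary 1.7.** *In the sense of Theorems 1.4 and 1.5, posterior sampling is tractable for all square operators of condition number $1+O(d^{-1/2})$. For every $\gamma\in(0,\frac12)$, it is intractable for a diagonal operator of condition number $1+d^{-1/2+\gamma}$.*

The same phenomenon holds beyond linear measurements. A *pixelwise channel* is a family of distributions $(W_u)$, indexed by $u$ in an interval and independent of $d$. It produces independent outputs $y_i\sim W_{x_i}$.

- We call the channel *degenerate* if the $W_u$ are all equal or are pairwise mutually singular.
- We call it *Gaussian* if there are $\sigma>0$ and a statistic $T$ such that $T\sim\mathcal N(u,\sigma^2)$ under $W_u$ and
$$\frac{dW_u}{dW_{u'}}=\exp\Big(\frac{(T-u')^2-(T-u)^2}{2\sigma^2}\Big).$$
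Applying $T$ to each pixel then turns posterior sampling into denoising.

**Theorem 1.8 (Lower Bound: Pixelwise Channels).** *Assume one-way functions exist. For every efficiently samplable pixelwise channel that is neither degenerate nor Gaussian, there is a distribution, $C$-well-modeled for every $C$, for which $(\frac1{10},\frac1{10})$-posterior sampling takes superpolynomial time. Under the assumption of Theorem 1.6, the bound becomes $2^{d/\mathrm{polylog}\,d}$.*

This covers Poisson counts, clipped or quantized Gaussian observations, noisy magnitudes, random erasures, and additive noise with any non-Gaussian density.

**Remark 1.9.** All statements concern sequences of instances with $d\to\infty$. Since $A$ is arbitrary, the lower bounds are non-uniform. Time there means the size of a randomized circuit that receives $y$ to polynomially many bits, and one-way functions are assumed secure against circuits. In particular the sampler may depend on $p$ and may inspect the score networks.

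## 2 Related Work

**Hardness.** The closest work is [GJP+24]. We take from it the idea of storing a seed $s$ and its image $f(s)$ so that isotropic noise erases $f(s)$ before it erases $s$. Bruna and Han [BH24] obtain hardness from Ising models, and Moitra, Risteski and Rohatgi [MRR26] study which quadratic tilts of a diffusion model are tractable. Those two works concern worst-case tilts, whereas our $y$ is drawn from the model. The distinction matters here. For a prior on the hypercube, adding a large multiple of the identity to the quadratic form makes the operator well conditioned without changing the target, but the corresponding $y$ is then atypical.

**Algorithms.** Polynomial-time samplers are known for smooth strongly log-concave priors [XGP25] and for Bernoulli–Gaussian priors with suitable designs [LXC26]. A weaker guarantee holds for more general priors [PRSS25]. Other methods treat each singular direction of $A$ as a denoising problem [KEES22], and some are asymptotically exact [JLC+26]. By Theorem 1.5, such methods cannot have polynomial guarantees for all well-modeled priors once $\kappa\ge d^\gamma$. Mammadov et al. [MKO+26] reduce posterior sampling to denoising under an anisotropic covariance. Our result implies that such denoisers cannot in general be derived efficiently from isotropic ones.

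**Codes and polarization.** Encoding a message so that one channel reveals it and another hides it is the wiretap problem [Wyn75, CK78]. Amplifying a gap between two pairs of distributions is studied in [SV03, HR05, BDRV19]. The quantity we track is the triangular discrimination used in the last of these. Recursive amplification goes back to [MS56, Val84].

Polar codes [Arı09] with large kernels come within $n^{-1/2+\alpha}$ of capacity [FHMV21, GRY20, WD21], and our code resembles a single branch of such a transform. We need an additional property that those results do not provide: the posterior must be computable inside the threshold window as well.

## 3 Proof Overview – Lower Bound

Let $f$ be a one-way function and $s$ a uniform seed. We write $s$, using a *lock* code, in directions that $A$ measures poorly. We write $f(s)$, using a *tag* code, in directions that $A$ measures well. We want a noise level $\sigma_*$ with the following behavior.

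| | Isotropic, $\sigma\le\sigma_*$ | Isotropic, $\sigma\ge\sigma_*$ | The measurement |
|---|---|---|---|
| Lock, storing $s$ | readable | | hidden |
| Tag, storing $f(s)$ | | hidden | readable |

A denoiser then never sees $f(s)$ without $s$, so it never has to invert $f$. The posterior sampler sees $f(s)$ and nothing else.

**An initial attempt.** The scalar encodings of [GJP+24] pass from readable to hidden only as the noise changes by a factor of order $\log d$. For condition number $1+\varepsilon$, both codes must switch within a factor of about $1+\varepsilon/2$.

Random wiretap codes of length about $\varepsilon^{-2}$ do switch this quickly. However, the prior must be well-modeled at *every* $\sigma$, including levels inside the transition. There the score depends on the full posterior over codewords. Enumerating them is affordable only for length $O(\log d)$, and an efficient decoder that works on one side of the transition is not enough.

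### 3.1 Codes with a Sharp Threshold

An *encoder* is a random map from a bit $b\in\{\pm1\}$ to a vector. It is *$\eta$-readable* through a channel if some decoder recovers each value of $b$ with error probability at most $\eta$. It is *$\eta$-hidden* if the two output distributions are within total variation distance $\eta$. For Gaussian channels, lowering the noise in any coordinate preserves readability, and raising it preserves hiddenness.

A *gate* of fan-out $\ell$ is a random map $\{\pm1\}\to\{\pm1\}^\ell$. To compose a gate with an encoder, apply the gate and encode its $\ell$ outputs independently. A *tree code* is obtained from a base encoder, whose outputs are listed explicitly, by repeated composition with gates of constant fan-out. Posteriors of tree codes can be computed by dynamic programming at every noise level.

**Theorem 3.1 (Sharp Threshold).** *Fix $\alpha\in(0,1]$. For all $\varepsilon\in(0,1]$, $\eta\in(0,\frac14]$ and integers $w\ge1$, there is a tree code of length*
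$$n\le O_\alpha\big(w\,\varepsilon^{-2-\alpha}\log^3(2w)\log^4(1/\eta)\big)$$
*that is $\eta$-readable through $\mathcal N(0,I)$ noise and $\eta$-hidden through $\mathcal N(0,(1+\varepsilon)^2I)$ noise. Its entries lie in $\{0,\pm a\}$ with $\frac12\le a\le O(\sqrt{\log 2w})$. Its base encoder has $O(w^3)$ outputs, and has mean $0$ and covariance $(a^2/w)I$ on each input.*

The exponent $2$ cannot be lowered, because the two noise distributions are within total variation $O(\varepsilon\sqrt n)$. The parameter $w$ keeps the covariance bounded when the measurement is very noisy.

To build the code, consider a Markov chain $b\to Y\to Y'$ with $b$ uniform. Define its *gap* as
$$\Delta=\mathbb E\big[\mathbb E[b\mid Y]^2\big]-\mathbb E\big[\mathbb E[b\mid Y']^2\big].$$
Two Gaussian channels whose noise levels differ by a factor $1+\varepsilon$ have gap about $\varepsilon$. The key lemma amplifies any gap, however small, at the square-root rate.

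**Lemma 3.2 (Amplification).** *Let $c_0=2^{-23}$. For every $\ell\ge400$ and every chain with gap $\Delta$, there is a gate of fan-out $\ell$ whose composition with the chain has gap at least $c_0\min(1,\Delta\sqrt\ell)$.*

The gate fixes $t$ random parities of $\ell$ uniform bits and stores the message in one more parity. As $t$ grows, the $\ell$ bits go from undetermined to determined within a window of about $\sqrt\ell$ values. We show that the gaps inside this window sum to $\Omega(\ell\Delta)$, so some $t$ gives $\Omega(\sqrt\ell\Delta)$.

The difficulty is that $\ell$ is a constant while $\Delta$ may be $d^{-1/2}$, so any additive error from a coding theorem would swamp the gap. We therefore upgrade one output from $Y'$ to $Y$ at a time. Each upgrade factors exactly into a term proportional to $\Delta$ and a term that constant-error estimates can control.

### 3.2 Lower Bound Instance

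From now on $\eta=e^{-\log^2d}$.

**Definition 3.3 (Layout).** Suppose the measurement acts independently on the coordinates of $x$ in some orthonormal basis. A *layout* with $K$ cells and spacing $\omega$ consists of $K$ lock cells and $K$ tag cells (disjoint sets of coordinates), two tree codes of polynomial description size, and a level $\sigma_*>0$, such that:

1. the lock code is $\eta$-readable through $\mathcal N(0,\sigma_*^2I)$ noise, and $\eta$-hidden through the measurement of each lock cell;
2. the tag code is $\eta$-hidden through $\mathcal N(0,\sigma_*^2I)$ noise, and $\eta$-readable through the measurement of each tag cell;
3. the entries of each code take $O(1)$ values, which are polynomially bounded and at least $\omega$ apart.

**Definition 3.4 (Lower Bound Distribution).** Let $f:\{\pm1\}^k\to\{\pm1\}^{k'}$ be computable in polynomial time, and let $rk,k'\le K$. Draw $s$ uniformly. Encode each bit of $s$ in $r$ lock cells and each bit of $f(s)$ in one tag cell, using independent randomness. Set all other coordinates to a constant. Let $p$ be the law of the resulting vector.

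### 3.3 Posterior Sampling Implies Inversion

Given only $f(s)$, we can simulate the measurement, since it hides the contents of the lock cells. A posterior sample carries the same tag, so its lock cells contain a preimage.

**Lemma 3.5.** *If $r>8\tau^2/\omega^2$, then a $(\tau,\delta)$-posterior sampler for $p$ of size $T$ yields a circuit of size $T+\mathrm{poly}(d)$ that inverts $f$ with probability at least $(1-\delta)^2-O(d\eta)$.*

### 3.4 ReLU Approximation of the Score

For $\sigma\le\sigma_*$, the network decodes $s$, evaluates $f$, and runs the dynamic program in each cell. For $\sigma\ge\sigma_*$, it pretends that the tag is a fixed string. This barely changes $p_\sigma$, and hence barely changes the score.

**Lemma 3.6.** *If $p$ has covariance of norm $O(1)$, then it is $C$-well-modeled for every constant $C$.*

### 3.5 Putting it all Together

It remains to find layouts. For a linear model, we put the tags on the top $M$ singular directions and the locks on the bottom $M$. A pigeonhole argument gives an $M$ for which Theorem 3.1 fits $\kappa^{1-\alpha}$ cells.

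For a pixelwise channel, every input distribution has an equivalent Gaussian noise level, defined by equating mutual informations. We show that this level is the same for all inputs only if the channel is Gaussian or degenerate. Otherwise, two inputs with different levels supply the lock and the tag.

## 4 Proof Overview – Upper Bound

Let $\theta$ attain the minimum in Definition 1.3. All but $O(\kappa)$ singular directions, which we call the *bulk*, have $\phi(\theta_i,\theta)$ small. After rescaling, the measurements of the bulk are within KL divergence $O(\kappa)$ of an isotropic observation with noise $1/\theta$. The remaining *outlier* coordinates of that observation can be guessed, at a polynomial cost for each.

> **Algorithm 1.**
> 1. Rescale the bulk coordinates of $y$ to obtain $z_B$.
> 2. Repeat $d^{O(1+\kappa)}$ times: draw the outlier coordinates $z_O$ uniformly from a box, add noise to $z=(z_B,z_O)$ to obtain a path $\xi$, and run the reverse diffusion from $z$ to obtain a candidate $x$.
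> 3. Return a candidate with probability proportional to its weight, given by (6) in Appendix E.

Most guesses of $z_O$ lie where the scores have no accuracy guarantee. We therefore compute the weights from the model's own path density. That density is normalized and close to the truth in total variation, so wrong guesses cannot attract much weight.

## 5 Conclusion and Future Work

A guarantee that holds for all diffusion priors is available for Gaussian denoising and for very little else. Invertibility, good conditioning and nearly Gaussian noise do not suffice, so a positive theory for these problems has to restrict the prior or train for the operator.

Three questions remain. First, our bounds do not decide polynomial-time solvability when $\kappa$ is unbounded but $d^{o(1)}$. Second, the hard prior depends on the measurement process, and we do not know how many processes a single prior can defeat. Third, we prove hardness of sampling, and it would be interesting to know whether near-optimal estimation is also hard for nearly isotropic operators.

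## A Codes with a Sharp Threshold

Entropies in this appendix are in bits.

### A.1 Standard Tools

We use the leftover hash lemma [ILL89] and random binning [SW73] in the following form.

**Fact A.1.** *Let $X\sim P$ on a finite set and put $\iota=\log_2(1/P(X))$. Let $h$ be an independent random map to $\{\pm1\}^t$ with $\Pr[h(x)=h(x')]\le2^{-t}$ for all $x\ne x'$. For every $\lambda>0$:*

*(a) $(h,h(X))$ is within total variation $\Pr[\iota<t+\lambda]+2^{-\lambda/2}$ of $(h,\text{uniform})$;*

*(b) $X$ can be recovered from $(h,h(X))$ with error probability at most $\Pr[\iota>t-\lambda]+2^{-\lambda}$.*

The next lemma is the one-bit wiretap theorem [Wyn75, CK78]. We include a proof because we need the block length to be uniform over channels.

**Lemma A.2.** *Let $X$ take at most $q$ values. Let $Y,Y'$ be its outputs through two channels, with $H(X\mid Y')-H(X\mid Y)\ge g>0$. Then there is an encoder into $\ell=\ell(q,g)$ symbols that is $\frac1{100}$-readable through the first channel and $\frac1{100}$-hidden through the second.*

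*Proof.* Take $\ell$ independent copies $\mathbf X,\mathbf Y,\mathbf Y'$. Then $\log_2(1/P(\mathbf X\mid \mathbf Y))$ is a sum of $\ell$ independent terms with mean $H(X\mid Y)$ and variance $O_q(1)$. The same holds for $\mathbf Y'$.

Let $t=\lfloor\ell(H(X\mid Y)+H(X\mid Y'))/2\rfloor$. Write $h(\mathbf X)=(S,U)\in\{\pm1\}^t\times\{\pm1\}$ for a uniformly random function $h$. Apply Fact A.1 conditionally on the outputs, with $\lambda=g\ell/4$, and use Chebyshev's inequality. This gives two conclusions:

- $U$ can be recovered from $(h,S,\mathbf Y)$ with error $o(1)$.
- Replacing $U$ by a fresh uniform bit changes the law of $(h,S,U,\mathbf Y')$ by $o(1)$.

Here $o(1)\to0$ as $\ell\to\infty$, at a rate depending only on $q$ and $g$. By Markov's inequality, both conclusions hold conditionally on some value of $(h,S)$, and $U$ is then nearly uniform. Encode $b$ by drawing $\mathbf X$ conditioned on this value and on $U=b$. ∎

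Error reduction follows [SV03]. The *parity gate* maps $b$ to a uniform triple with product $b$. The *repetition gate* maps $b$ to $(b,b,b)$.

**Lemma A.3.** *Suppose an encoder is $\frac1{100}$-readable through one channel and $\frac1{100}$-hidden through another. For $\eta\le\frac14$, alternately composing it with parity and repetition gates reduces both errors to $\eta$ and multiplies the length by $O(\log^4(1/\eta))$.*

*Proof.* Suppose both errors are at most $e$, and let $Q_\pm$ be the output laws on the second channel. After a parity gate, the decoding error is at most $3e$. The two output laws differ by $\frac14(Q_+-Q_-)^{\otimes3}$, so they are within total variation $e^3$. After a repetition gate with majority decoding, the errors are at most $27e^2$ and $3e^3$. Thus one round squares $27e$ and multiplies the length by $9$. Use $\lceil\log_2\log_2(1/\eta)\rceil$ rounds. ∎

### A.2 Revealing Random Parities

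For $h\subseteq[\ell]$, let $\chi_h(x)=\prod_{i\in h}x_i$. For uniform $h$ and any $F:\{\pm1\}^\ell\to\mathbb R$, Parseval's identity reads
$$\mathbb E_h\Big(\sum_xF(x)\chi_h(x)\Big)^2=\sum_xF(x)^2=:\|F\|^2.\tag{1}$$
Given a random $X\in\{\pm1\}^\ell$, let $h_1,h_2,\dots$ be independent uniform subsets, and put $S_t=(h_i,\chi_{h_i}(X))_{i\le t}$. This hash satisfies the hypothesis of Fact A.1. For a distribution $P$ on $\{\pm1\}^\ell$, define
$$G_j(P)=\sum_xP(x)^2\,(x_j-\mathbb E_PX_j)^2.$$

**Lemma A.4.** *Let $\ell\ge400$. Let $X$ have independent coordinates with means in $[-\frac12,\frac12]$ and total entropy $H$. Let $P_t$ be the law of $X$ given $S_t$. Then for every $j$,*
$$\sum_{t:\,|t-H|\le12\sqrt\ell}\mathbb E\,G_j(P_t)\ge2^{-14}.$$

*Proof.* Write $V_t=\operatorname{Var}_{P_t}(X_j)$, $\Phi_t=\|P_t\|^2$ and $G_t=G_j(P_t)$. Let $t_0=\lfloor H-11\sqrt\ell\rfloor$ and $t_1=\lceil H+11\sqrt\ell\rceil$. All indices in the sum are positive, since $H\ge0.81\ell$.

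*The variance drops between $t_0$ and $t_1$.* The variable $\iota$ is a sum of $\ell$ independent terms in $[0,2]$. So it is within $10\sqrt\ell$ of its mean with probability at least $0.99$. By Fact A.1(b), $X$ can be recovered from $S_{t_1}$ with error at most $0.02$. Hence $\mathbb EV_{t_1}\le0.08$.

Conditioned on either value of $X_j$, the law of $X$ is a product measure of entropy at least $H-1$. By Fact A.1(a), the two conditional laws $Q_\pm$ of $S_{t_0}$ are each within $0.02$ of uniform. Writing $\pi_\pm=\Pr[X_j=\pm1]$, we get
$$\mathbb EV_{t_0}=4\pi_+\pi_-\sum\frac{Q_+Q_-}{\pi_+Q_++\pi_-Q_-}\ge\frac34\sum\min(Q_+,Q_-)\ge0.72.$$

*One step.* Fix $S_t$. Under $P_t$, let $v_h=\operatorname{Var}(\chi_h)$ and $c_h=\operatorname{Cov}(\chi_h,X_j)$. Since $\chi_h$ takes two values, revealing it moves the conditional mean of any function $\psi$ by a centered variable of variance $\operatorname{Cov}(\chi_h,\psi)^2/v_h$. We read this as $0$ when $v_h=0$.

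By (1), $\mathbb E_hc_h^2=G_t$ and $\mathbb E_h(1-v_h)=\Phi_t$. Also $|c_h|\le\mathbb E|\chi_h-\mathbb E\chi_h|=v_h$. Put $\zeta=2^{-12}$. Splitting according to whether $v_h\ge\zeta$ gives
$$V_t-\mathbb E[V_{t+1}\mid S_t]=\mathbb E_h\frac{c_h^2}{v_h}\le\frac{G_t}\zeta+\zeta\Pr_h[v_h<\zeta]\le\frac{G_t}\zeta+2\zeta\Phi_t.\tag{2}$$

Next take $\psi=\mathbf 1_x$ and sum over $x$. Using $v_h\le1$, identity (1), and $P_t(x)\le\sqrt{\Phi_t}$, we obtain
$$\mathbb E[\Phi_{t+1}\mid S_t]-\Phi_t\ge\sum_xP_t(x)^2\,\|\mathbf 1_x-P_t\|^2\ge\Phi_t\big(1-\sqrt{\Phi_t}\big)^2.\tag{3}$$
The right side is at least $\Phi_t/256$ when $\Phi_t\le\frac78$.

*Summing.* Let $T$ be the first $t\ge t_0$ with $\Phi_t>\frac78$ or $t=t_1$. Since $\Phi_t\in[0,1]$, inequality (3) gives $\mathbb E\sum_{t_0\le t<T}\Phi_t\le256$.

The variance $V_t$ is twice the probability that two independent samples of $P_t$ differ in coordinate $j$. So $V_t\le2(1-\Phi_t)$, and therefore $\mathbb EV_T\le\frac14+\mathbb EV_{t_1}\le0.33$. Summing (2) up to $T$ yields
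$$0.39\le\zeta^{-1}\sum_{t_0\le t<t_1}\mathbb EG_t+512\zeta.$$
As $512\zeta=\frac18$, the sum is at least $\zeta/4=2^{-14}$. ∎

### A.3 Proof of Lemma 3.2

Assume $\Delta>0$. Replace $Y$ by $(Y,Y')$, which changes no posterior.

Let $X_1,\dots,X_\ell$ be independent uniform bits. Flip each with probability $\frac14$ and send the results through independent copies of the chain, obtaining $(Y_j,Y_j')$. Set $\mu_j=\mathbb E[X_j\mid Y_j]$ and $\mu_j'=\mathbb E[X_j\mid Y_j']$. The flips halve the posterior means, so
$$|\mu_j|,|\mu'_j|\le\tfrac12,\qquad \mathbb E(\mu_j-\mu_j')^2=\Delta/4=:\Delta'.$$

Let $Z^j=(Y_1,\dots,Y_j,Y'_{j+1},\dots,Y'_\ell)$, and let $P_t^j$ be the law of $X$ given $(Z^j,S_t)$. Define
$$\Delta_t=\mathbb E\|P_t^\ell\|^2-\mathbb E\|P_t^0\|^2.$$

**Step 1: if $\Delta_t>0$, some gate has gap at least $\Delta_t$.** Let $U=\chi_{h_{t+1}}(X)$. By (1), $\Delta_t$ is the expectation of
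$$\mathbb E[U\mid Z^\ell,S_t,h_{t+1}]^2-\mathbb E[U\mid Z^0,S_t,h_{t+1}]^2.$$
Fix a value of $(S_t,h_{t+1})$ at which the conditional expectation of this difference is at least $\Delta_t$. Given that value, $X$ is uniform on a coset of a subgroup of $\{\pm1\}^\ell$, so $U$ is constant or uniform. A constant $U$ would make the difference zero, so $U$ is uniform.

The gate maps $b$ to a uniform element of the coset with $U=b$, and then flips each bit with probability $\frac14$.

**Step 2: upgrading one output.** For fixed $t$, the sequence $(P_t^j)_j$ is a martingale. Hence
$$\Delta_t=\sum_{j=1}^\ell\mathbb E\|P_t^j-P_t^{j-1}\|^2.$$

Condition on $(Z^{j-1},S_t)$ and write $P=P_t^{j-1}$. Let $\nu$ be the law of $Y_j$ given $Y_j'$ alone. By Bayes' rule, if we also condition on $X=x$, then $Y_j$ has density $L(x_j)$ with respect to $\nu$, where
$$L(u)=\frac{1+u\mu_j}{1+u\mu_j'}\in\Big[\frac13,3\Big],\qquad\frac{L(1)-L(-1)}2=\frac{\mu_j-\mu_j'}{1-\mu_j'^2}.$$
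Without conditioning on $X$, the density of $Y_j$ is therefore $\bar L=\mathbb E_PL(X_j)\le3$. The posterior changes by
$$P_t^j(x)-P(x)=P(x)\,\frac{L(x_j)-\bar L}{\bar L}=P(x)\,(x_j-\mathbb E_PX_j)\,\frac{\mu_j-\mu_j'}{(1-\mu_j'^2)\,\bar L}.$$
Square, sum over $x$, and integrate against $\bar L\,d\nu$. With $u_j=\mathbb E[(\mu_j-\mu'_j)^2\mid Y_j']$, this gives
$$\Delta_t\ge\frac13\sum_{j=1}^\ell\mathbb E\big[u_j\,G_j(P_t^{j-1})\big].\tag{4}$$

**Step 3: summing over a window.** Let $H_*=H(X_1\mid Y_1)$. The entropy of a bit, as a function of its mean, has second derivative at most $2$ in absolute value on $[-\frac12,\frac12]$. Since $\mathbb E[\mu_1\mid Y_1']=\mu_1'$, Taylor's theorem gives
$$H_*\le H(X_1\mid Y_1')\le H_*+\Delta'.$$

Given the value of $Z^{j-1}$, the law of $X$ satisfies the hypothesis of Lemma A.4. Its entropy $H$ is a sum of $\ell$ independent terms in $[0,1]$, and only the $j$th depends on $Y_j'$. By Chebyshev's inequality, conditionally on any $Y_j'$, with probability at least $\frac34$,
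$$\ell H_*-\sqrt\ell-1\le H\le\ell H_*+\ell\Delta'+\sqrt\ell+1.$$
In that case the range of $t$ in Lemma A.4 is contained in
$$\mathcal T=\{t\ge0:\ \ell H_*-14\sqrt\ell\le t\le\ell H_*+\ell\Delta'+14\sqrt\ell\}.$$

Now $u_j$ is a function of $Y_j'$ with mean $\Delta'$. So (4) and Lemma A.4 give
$$\sum_{t\in\mathcal T}\Delta_t\ge\tfrac13\cdot\tfrac34\cdot2^{-14}\,\ell\Delta'=2^{-16}\ell\Delta'.$$
Since $|\mathcal T|\le\ell\Delta'+29\sqrt\ell$, some $t$ satisfies
$$\Delta_t\ge2^{-16}\frac{\Delta\sqrt\ell}{\Delta\sqrt\ell+116}\ge2^{-23}\min(1,\Delta\sqrt\ell).\qquad∎$$

### A.4 Proof of Theorem 3.1

Let $\rho=1+\varepsilon$. The gap of an encoder will mean the gap of the chain in which $Y$ is the codeword plus $\mathcal N(0,I)$, and $Y'=Y+\mathcal N(0,(\rho^2-1)I)$.

*The base encoder.* A *pulse* of height $a$ encodes $b$ as $ba\,e_J\in\mathbb R^w$, with $J$ uniform in $[w]$. Let $F(a)=\mathbb E[\mathbb E[b\mid Y]^2]$ for a pulse in unit noise.

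The mutual information between $b$ and $Y$ is at most $a^2/2$ nats, so $F(a)\le a^2$ by Pinsker's inequality. For a suitable $a_1=O(\sqrt{\log2w})$, the sign of the largest coordinate in absolute value equals $b$ with probability $0.99$. Hence $F(a_1)\ge0.98^2$.

The base encoder is a parity gate followed by three pulses. It has $O(w^3)$ outputs. Given $b$, the three signs are uniform and pairwise independent, so it has mean $0$ and covariance $(a^2/w)I$. The posterior mean of $b$ is a product of three independent posterior means, so the gap is $F(a)^3-F(a/\rho)^3$.

Consider the heights $a_1,a_1/\rho,a_1/\rho^2,\dots$, stopping at the first one that is at most $\frac12$. Along this sequence $F^3$ falls by at least $\frac12$ in $O(\log(2w)/\varepsilon)$ steps. So some $a\in(\frac12,a_1]$ has gap $\Delta_0=\Omega(\varepsilon/\log2w)$.

*Amplification.* Choose a constant $\ell\ge400$ with $c_0\sqrt\ell\ge\ell^{1/(2+\alpha)}$. After $i$ applications of Lemma 3.2, the gap is at least $\min(c_0,\Delta_0\ell^{i/(2+\alpha)})$. It therefore reaches $c_0$ with $\ell^i\le\ell\Delta_0^{-2-\alpha}$.

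At that point Pinsker's inequality gives $H(b\mid Y')-H(b\mid Y)\ge c_0/2$. Lemma A.2 with $q=2$ supplies one more gate, of constant fan-out, that brings both errors to $\frac1{100}$. Lemma A.3 brings them to $\eta$. The total length is $3w\cdot O_\alpha(\Delta_0^{-2-\alpha}\log^4(1/\eta))$. ∎

## B Lower Bound – Posterior Sampling Implies Inversion

We first record how posteriors of tree codes are computed.

**Lemma B.1.** *Consider a tree code from a layout, observed in Gaussian noise of level $\sigma$, with $1/\sigma$ and the observation polynomially bounded. A circuit of polynomial size computes, to any inverse polynomial accuracy, the posterior mean of a uniform input bit. The same holds for the posterior mean of the codeword given either input.*

*If the code is $\eta$-readable at this level, then the sign of any $\frac1{10}$-approximation to the posterior mean of the bit is wrong with probability at most $5\eta$.*

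*Proof.* The likelihood of the observations below a gate, given its input $b$, is
$$\sum_{b_1,\dots,b_\ell}\Pr[b_1,\dots,b_\ell\mid b]\prod_iL_i(b_i),$$
where $L_i$ is the corresponding likelihood for the $i$th subtree. At a base encoder the likelihood is an explicit sum. Restricting that sum to outputs with a given value in one coordinate gives the posterior of that coordinate. Each posterior probability is thus a ratio of sums and products of nonnegative numbers, so floating-point arithmetic with polynomially many bits suffices.

If the code is $\eta$-readable, the posterior mean $\mu$ satisfies $\mathbb E(b-\mu)^2\le4\eta$. A wrong sign forces $|b-\mu|\ge0.9$, and Markov's inequality finishes the proof. ∎

In both of our layouts, $\sigma_*$ and $1/\sigma_*$ are polynomially bounded, and we assume this below.

*Proof of Lemma 3.5.* Define an efficient randomized map $\mathrm{Dec}$ as follows. Round each coordinate in the lock cells to the nearest value used by the lock code. Add fresh $\mathcal N(0,\sigma_*^2I)$ noise, and decode each cell by Lemma B.1. For each bit, output the majority over its $r$ cells.

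When applied to $x\sim p$, this decodes every cell correctly with probability $1-O(d\eta)$. If $\|\hat x-x\|\le\tau$, then at most $4\tau^2/\omega^2<r/2$ coordinates of $\hat x$ are rounded incorrectly. On these two events, $\mathrm{Dec}(\hat x)=s$.

By property 2 of the layout, there is a function $\mathrm{Tag}$ with $\Pr[\mathrm{Tag}(y)\ne f(s)]\le d\eta$. Let $\hat x$ be the sampler's output on $y$. Couple it to $x$ given $y$ as in Definition 1.2, so that $\|\hat x-x\|\le\tau$ with probability at least $(1-\delta)^2$. It follows that
$$\Pr\big[f(\mathrm{Dec}(\hat x))=\mathrm{Tag}(y)\big]\ge(1-\delta)^2-O(d\eta).$$
This probability depends only on the law of $(\hat x,y)$. The bound therefore also holds when the sampler uses independent coins. In that experiment, $f(\mathrm{Dec}(\hat x))=f(s)$ with probability at least $(1-\delta)^2-O(d\eta)$.

The inverter receives $f(s)$ and encodes it in the tag cells. It encodes the all-ones string in the lock cells, and measures the resulting vector to obtain $\tilde y$. It then runs the sampler on $\tilde y$ and applies $\mathrm{Dec}$.

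Given $s$, the cells are measured independently. By property 1, $(s,\tilde y)$ is within total variation $rk\eta$ of $(s,y)$. Generating $\tilde y$ in finite precision adds a negligible error, which proves the lemma. ∎

## C Lower Bound – ReLU Approximation of the Score

Write $D_p(z)=\mathbb E[x\mid x+\sigma g=z]$ for $x\sim p$ and standard Gaussian $g$. By Tweedie's formula, $s_\sigma(z)=(D_p(z)-z)/\sigma^2$.

**Lemma C.1.** *Let $p$ and $q$ be supported in the ball of radius $R$, with $\mathrm{TV}(p_\sigma,q_\sigma)\le e$. Then*
$$\mathbb E_{p_\sigma}\|D_p-D_q\|^2\le O\big(R(R+\sigma d)\sqrt e\big).$$

*Proof.* Put $F=p_\sigma-q_\sigma$. Tweedie's formula gives
$$p_\sigma\,(D_p-D_q)=(z-D_q)F+\sigma^2\nabla F.$$
By Cauchy–Schwarz and $|F|\le p_\sigma+q_\sigma$, the first term has $L^1$ norm $O((R+\sigma\sqrt d)\sqrt e)$.

For the second term, note that $\|\partial_i^2F\|_1\le2/\sigma^2$. Taylor's formula with step $h=\sigma\sqrt e$ gives
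$$\|\partial_iF\|_1\le\frac2h\|F\|_1+\frac h2\|\partial_i^2F\|_1\le\frac{5\sqrt e}\sigma.$$
Hence $\mathbb E_{p_\sigma}\|D_p-D_q\|=O((R+\sigma d)\sqrt e)$. Finally, $\|D_p-D_q\|\le2R$. ∎

*Proof of Lemma 3.6.* Fix $C$ and $\sigma\in[d^{-C},d^C]$. Let $R=\mathrm{poly}(d)$, with $R\ge1$, bound the norm of $x$. It suffices to approximate $D_p$ with mean squared error below $d^{-3C}$. A change of basis is a linear layer, so we work in the basis of the layout.

We first describe a Boolean circuit whose input is $z$, truncated to a polynomial range and rounded to a grid of width $h=1/\mathrm{poly}(d)$. The Jacobian of a posterior mean is a posterior covariance divided by $\sigma^2$. So every posterior mean below is $(R^2/\sigma^2)$-Lipschitz in $z$, and the rounding error can be made an arbitrarily small inverse polynomial.

*Small noise, $\sigma\le\sigma_*$.* Decode one lock cell for each bit using Lemma B.1. The result $\hat s$ satisfies $\Pr[\hat s\ne s]\le5k\eta$. Compute $f(\hat s)$. Then compute $\mathbb E[x\mid z,s=\hat s]$ cell by cell, which is possible because the cells are independent given the seed. This estimate differs from $D_p(z)$ by at most $2R\Pr[s\ne\hat s\mid z]$. Its mean squared error is therefore at most $20R^2k\eta$.

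*Large noise, $\sigma\ge\sigma_*$.* Let $q$ be defined like $p$, but with the all-ones string in place of $f(s)$. Property 2 gives $\mathrm{TV}(p_\sigma,q_\sigma)\le k'\eta$. By Lemma C.1, $D_q$ approximates $D_p$ with mean squared error $\mathrm{poly}(d)\sqrt\eta$.

Under $q$, the tag cells and the $k$ groups of lock cells are all independent. The likelihood of a group, given its bit, is the product of the likelihoods of its $r$ cells. So Lemma B.1 computes $D_q$.

In both cases the error is $d^{-\omega(1)}$, apart from rounding and truncation.

*From circuits to networks.* For each coordinate and grid point, two ReLUs form a ramp of width $h^2$. These ramps output the exact unary encoding of the rounded coordinate, unless it lies within $h^2$ of a grid point. For $h\le\sigma$, this happens in some coordinate with probability $O(dh)$.

On exact Boolean inputs, each logic gate is computed by $O(1)$ ReLUs. A linear layer converts the output bits to real numbers, which we clip to $[-R,R]$. Because of the clipping, the exceptional events contribute at most $4dR^2$ times their probability to the error. This is small enough for a suitable polynomial choice of $1/h$ and of the truncation range. Finally, subtract $z$ and divide by $\sigma^2$. All weights are polynomially bounded. ∎

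## D Lower Bound – Putting it all Together

### D.1 Linear Measurements

In the basis of right singular vectors, the measurement is equivalent to observing $\theta_ix_i+g_i$ for $i\in[d]$, with independent standard Gaussians $g_i$.

**Lemma D.1.** *Fix $\alpha,\gamma\in(0,1)$ and suppose $\kappa\ge d^\gamma$. For large $d$ there is a layout with $K\ge\kappa^{1-\alpha}$ cells and spacing $\beta/2$, for which $p$ has covariance of norm $O(1)$.*

*Proof.* The derivative $\partial_a\phi(a,b)$ has the sign of $a-b$. So $\phi$ increases as its arguments move apart. Taking $\theta$ to be the median of the $\theta_i$ gives
$$\kappa\le2\sum_{j\le d/2}\phi(\theta_j,\theta_{d+1-j})\le2(1+\ln d)\max_{j\le d/2}\ j\,\phi(\theta_j,\theta_{d+1-j}).$$
Let $M$ attain the maximum. Put $\theta_+=\theta_M$, $\theta_-=\theta_{d+1-M}$ and $\varepsilon=1-\theta_-/\theta_+$. Then
$$M\varepsilon^2\min(1,\theta_+^2)\ge\frac{\kappa}{2(1+\ln d)}.\tag{5}$$
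In particular, $\varepsilon\ge d^{-1/2}$ and $\theta_+\ge d^{-1/2}$.

Apply Theorem 3.1 with exponent $\alpha\gamma$, noise ratio $\rho=1+\varepsilon/2$, and $w=\lceil\theta_+^{-2}\log d\rceil$. Let the tag code be the resulting code scaled by $1/\theta_+$. Let the lock code be the same code scaled by $\rho/\theta_+$. Set $\sigma_*=\rho/\theta_+$. Place the tag cells among the first $M$ coordinates and the lock cells among the last $M$.

We check the three properties of Definition 3.3.

1. The lock code is readable at noise $\sigma_*$ and hidden at noise $\rho^2/\theta_+$. Its coordinates are measured with noise at least $1/\theta_-\ge\rho^2/\theta_+$.
2. The tag code is hidden at noise $\sigma_*$ and readable at noise $1/\theta_+$. Its coordinates are measured with noise at most $1/\theta_+$.
3. The entries are polynomially bounded, with spacing at least $1/(2\theta_+)\ge\beta/2$.

Given the inputs of all base encoders, their outputs are independent, centered and have a fixed diagonal covariance. So the covariance of $p$ is diagonal, with entries at most $\rho^2a^2/(\theta_+^2w)=O(1)$.

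By (5), the number of cells is
$$\Big\lfloor\frac Mn\Big\rfloor\ge\frac{\kappa\,\varepsilon^{\alpha\gamma}}{\mathrm{polylog}\,d}\ge\frac{\kappa^{1-\alpha/2}}{\mathrm{polylog}\,d}\ge\kappa^{1-\alpha}.\qquad∎$$

*Proof of Theorem 1.5.* After padding, the one-way function maps $k$ bits to $k^c$ bits for some integer $c\ge1$. Apply Lemma D.1 with $\alpha=\frac1{10}$. Take
$$k=\lfloor\kappa^{1/(2c)}\rfloor,\qquad r=\lfloor32\kappa^{1/5}\rfloor+1.$$
Then $rk,k^c\le K$ for large $d$, and $r>8\tau^2/\omega^2$ for $\tau=\beta\kappa^{1/10}$.

By Lemma 3.6, $p$ is $C$-well-modeled for every $C$. By Lemma 3.5, a sampler of size $\mathrm{poly}(d)$ inverts $f$ with probability at least $0.8$. Since $d\le\mathrm{poly}(k)$, this contradicts one-wayness. ∎

*Proof of Theorem 1.6.* We may assume $\alpha<1$. Apply Lemma D.1 with $\alpha/2$ in place of $\alpha$. Take $k=K$ and $r=1$, which is allowed for $\tau=\beta/10$. Lemma 3.6 applies as before. Lemma 3.5 gives $T+\mathrm{poly}(d)\ge2^{\Omega(\kappa^{1-\alpha/2})}$, so $T\ge2^{\kappa^{1-\alpha}}$ for large $d$. ∎

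### D.2 Pixelwise Channels

For a finitely supported input law $\nu$, let $I_W(\nu)$ be the mutual information across $W$. Let $I_\sigma(\nu)$ be the mutual information across additive $\mathcal N(0,\sigma^2)$ noise.

**Lemma D.2.** *If $W$ is neither degenerate nor Gaussian, there are $\sigma_*>0$ and finitely supported $\nu_1,\nu_2$ with $I_W(\nu_1)<I_{\sigma_*}(\nu_1)$ and $I_W(\nu_2)>I_{\sigma_*}(\nu_2)$.*

*Proof.* If $\nu$ has at least two atoms, then $I_\sigma(\nu)$ decreases continuously and strictly from $H(\nu)$ to $0$ as $\sigma$ runs over $[0,\infty]$. So there is a unique $\sigma(\nu)\in[0,\infty]$ at which it equals $I_W(\nu)$. If $\sigma(\cdot)$ is not constant, choose $\sigma(\nu_2)<\sigma_*<\sigma(\nu_1)$, and we are done.

Suppose that $\sigma(\nu)=\sigma$ for all $\nu$. If $\sigma=\infty$, all $W_u$ are equal. If $\sigma=0$, they are pairwise singular. So assume $0<\sigma<\infty$.

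Fix distinct points $u_1,\dots,u_q$. Let $\bar W$ be the average of the $W_{u_i}$, and let $L_i=dW_{u_i}/d\bar W\in[0,q]$. For $v\in\mathbb R^q$ with $\sum_iv_i=0$ and small $t$, let $\nu_t$ give weight $1/q+tv_i$ to $u_i$. Then
$$I_W(\nu_t)=(\text{an affine function of }t)-\mathbb E_{\bar W}\big[(1+t\langle v,L\rangle)\log(1+t\langle v,L\rangle)\big].$$
The Taylor coefficients in $t$ determine all moments of order at least $2$ of $\langle v,L\rangle$. This variable is bounded and centered, so they determine its law. Since $\sum_iL_i=q$, the Cramér–Wold theorem shows that $I_W$ determines the law of $L$ under $\bar W$. It therefore determines the law of $L$ under each $W_{u_i}$.

Consequently these laws are the same as for additive $\mathcal N(0,\sigma^2)$ noise. Fix $u_1\ne u_2$ and define
$$T=\frac{u_1+u_2}2+\frac{\sigma^2}{u_2-u_1}\log\frac{dW_{u_2}}{dW_{u_1}}.$$
For additive Gaussian noise, $T$ is the output itself, and both identities defining a Gaussian channel hold. For any $u,u'$, these identities are statements about the law of $L$ on $\{u_1,u_2,u,u'\}$. They therefore hold for $W$, a contradiction. ∎

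*Proof of Theorem 1.8.* Apply Lemma A.2 to $\nu_1$, with Gaussian noise $\sigma_*$ as the first channel and $W$ as the second. Apply it to $\nu_2$ with the roles exchanged. This gives two base encoders of constant length. Lemma A.3 turns them into a lock code and a tag code of length $\mathrm{polylog}\,d$. We obtain a layout with constant spacing and $K=d/\mathrm{polylog}\,d$.

The gate directly above each base encoder is a parity gate, so the inputs of any two base encoders are independent. The covariance of $p$ is thus block diagonal, with blocks of constant size and bounded entries. Hence Lemma 3.6 applies.

For $\tau=\frac1{10}$, Lemma 3.5 applies with a constant $r$. Take $k=d^{\Omega(1)}$ for the first claim and $k=\lfloor K/r\rfloor$ for the second. ∎

## E Upper Bound

We need the standard convergence bound for diffusion sampling [CCL+23, BDDD24], stated for the entire path.

**Lemma E.1.** *Let $p$ be centered and $C'$-well-modeled. Let $d^{C'}\ge\sigma_0>\dots>\sigma_N\ge d^{-C'}$ satisfy $\sigma_j^2/\sigma_{j+1}^2\le1+h\le2$. Let $Z_j=x+B_{\sigma_j^2}$, where $x\sim p$ and $B$ is a Brownian motion. There is a Markov chain $\hat Z$, with $\hat Z_0\sim\mathcal N(0,\sigma_0^2I)$ and Gaussian transitions computed from the score networks, such that*
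$$\mathrm{KL}(Z\,\|\,\hat Z)\le(\sigma_0^{-2}+h\sigma_N^{-2})\operatorname{tr}\Sigma+2d^{-C'}\log(\sigma_0/\sigma_N).$$

*Proof.* Put $t_j=\sigma_j^{-2}$ and $L_t=t(x+B_{1/t})$. Then $dL_t=\mu_t\,dt+dB'_t$, where $\mu_t=\mathbb E[x\mid L_t]$ is a martingale and $B'$ is a Brownian motion.

Define $\hat Z$ by freezing the drift on $[t_j,t_{j+1}]$ at the network's estimate $\hat\mu_j=z+\sigma_j^2\hat s_{\sigma_j}(z)$, where $z=L_{t_j}/t_j$. The initial distributions contribute at most $t_0\operatorname{tr}\Sigma/2$ to the divergence. By Girsanov's theorem and martingale orthogonality, the transitions contribute at most
$$\frac12\sum_j(t_{j+1}-t_j)\Big(\mathbb E\|\mu_{t_{j+1}}-\mu_{t_j}\|^2+\mathbb E\|\mu_{t_j}-\hat\mu_j\|^2\Big).$$
The first expectations sum to at most $\operatorname{tr}\Sigma$, and $t_{j+1}-t_j\le ht_N$. The second expectation is at most $d^{-C'}/t_j$, and $t_{j+1}/t_j-1\le2\log(t_{j+1}/t_j)$. ∎

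The next lemma is a variant of [CD18].

**Lemma E.2.** *Let $\pi$ have density $w$ with respect to a proposal distribution. Draw $n$ proposals and return one with probability proportional to $w$. For every $\Lambda>0$, the output is within total variation $\pi[w>\Lambda]+\sqrt{\Lambda/n}$ of $\pi$.*

*Proof.* Let $\bar w$ be the average weight. For any event $E$, we have $\pi(E)=\mathbb E[\bar w\,\mathbf 1\{\text{output}\in E\}]$. The distance is therefore at most $\mathbb E(1-\bar w)_+$. The average of the truncated weights $w\mathbf 1\{w\le\Lambda\}$ is at most $\bar w$. It has mean $1-\pi[w>\Lambda]$ and variance at most $\Lambda/n$, which gives the bound. ∎

*Proof of Theorem 1.4.* Let $\zeta$ be a small constant multiple of $\delta^2$. Work in the singular basis, so that $y_i=\theta_ix_i+g_i$.

*Smoothing the prior.* Let $x'=x+\tau_0g'$, where $g'$ is standard Gaussian and $\tau_0=d^{-C-1}$. Then $\|x'-x\|\le d^{-C}$ with probability $1-o(1)$. Measuring $x'$ instead of $x$ changes the law of $(x',y)$ by $O(\tau_0\sqrt d/\beta)=o(1)$ in total variation.

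By Markov's inequality, it therefore suffices to treat $x'$ as the signal and to output $\hat x$ with $(\hat x,y)$ within total variation $O(\zeta)$ of $(x',y)$. We rename $x'$ as $x$, and note that $\mathbb Ex_i^2=O(1)$.

*Bulk and outliers.* Let $\theta$ be the minimizer in Definition 1.3, raised to $1/d$ if it is smaller. Then $1/d\le\theta\le d^C$ and $\sum_i\phi(\theta_i,\theta)=O(1+\kappa)$. Put $\sigma=1/\theta$.

Let $B=\{i:\phi(\theta_i,\theta)\le\frac1{100}\}$. Its complement $O$ has size $k=O(1+\kappa)$. For $i\in B$, define $z_i$ as follows.

- If $\theta\le1$, then $\theta_i\le2$. Set $z_i=y_i/\theta$. Given $x$, its divergence from $\mathcal N(x_i,\sigma^2)$ is $(\theta_i-\theta)^2x_i^2/2$.
- If $\theta>1$, then $\theta_i/\theta\in[\frac12,2]$. Set $z_i=y_i/\theta_i$. The divergence is $O((\theta_i/\theta-1)^2)$.

In both cases the expected divergence is $O(\phi(\theta_i,\theta))$. The pair $o=(z_B,y_O)$ is a bijective function of $y$.

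Let $\varrho(x,z_B)$ be the density of $z_B$ given $x$, relative to $\mathcal N(x_B,\sigma^2I)$. We have shown that $\mathbb E\log\varrho=O(1+\kappa)$. Also $\mathbb E(\log\varrho)_-\le\mathbb E[1/\varrho]=1$. Hence $\Pr[\varrho>\Lambda]\le\zeta$ for some $\Lambda=e^{O(1+\kappa)/\zeta}\le\mathrm{poly}(d)$.

*Three distributions.* Apply Lemma E.1 to a grid that ends at $\tau_0$ and contains $\sqrt{\sigma^2+\tau_0^2}$. Call the points of the path at these two levels $x$ and $z$. Call the noisier part of the path $\xi$.

Let $Q$ and $\hat Q$ be the laws of $(\xi,z,x)$ under the true chain and the model's chain. For $C'$ large enough and a suitable grid of polynomial size, $\mathrm{TV}(Q,\hat Q)\le\zeta/(2\Lambda)$. The densities $\hat Q(\xi,z)$ and $Q(\xi\mid z)$ are explicit products of Gaussians. We can sample from $Q(\xi\mid z)$ and from $\hat Q(x\mid z)$.

Let $P$ be the law of $(\xi,z,x,y_O)$ in the actual measurement model, extended by $z_O\sim\mathcal N(x_O,\sigma^2I)$ and $\xi\sim Q(\cdot\mid z)$. Let $\lambda(y_O\mid x)\le1$ be the density of the outlier measurements. Then
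$$dP=\varrho\,\lambda\,dQ\,dy_O.$$

Choose $D=\mathrm{poly}(d)$ so that $z_O$ and $y_O$ lie in $[-D,D]^k$ with probability $1-\zeta$. Let $\mathcal E$ be the event that this holds and $\varrho\le\Lambda$. Define a finite measure by
$$d\Gamma=\mathbf 1_{\mathcal E}\,\varrho\,\lambda\,d\hat Q\,dy_O.$$
Then $\|\Gamma-P\|_1\le P(\mathcal E^c)+2\Lambda\,\mathrm{TV}(Q,\hat Q)\le3\zeta$.

*The weights.* Given $o$, Algorithm 1 draws $z_O$ uniformly from $[-D,D]^k$, then $\xi\sim Q(\cdot\mid z)$ and $x\sim\hat Q(\cdot\mid z)$. It assigns the weight
$$w=(2D)^k\,\mathbf 1_{\mathcal E}\,\varrho(x,z_B)\,\lambda(y_O\mid x)\,\frac{\hat Q(\xi,z)}{Q(\xi\mid z)}.\tag{6}$$
Let $\Gamma(o)$ be the marginal density of $o$ under $\Gamma$. By construction, $w/\Gamma(o)$ is the density of $\Gamma(\cdot\mid o)$ relative to the proposal.

Each of the following fails with $P$-probability $O(\zeta)$:

1. $\Gamma(o)\ge P(o)/2$, because $\|\Gamma-P\|_1\le3\zeta$.
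2. $\hat Q(\xi,z)\le(\Lambda/\zeta)\,Q(\xi,z)$. This fails with $Q$-probability at most $\zeta/\Lambda$, and $\varrho\le\Lambda$ outside a set of $P$-probability $\zeta$.
3. $Q(z_B)\,(2D)^{-k}\,\mathbf 1\{y_O\in[-D,D]^k\}\le P(o)/\zeta$. This follows from Markov's inequality, as the left side is a probability density in $o$.

Moreover, $Q(z)\le\sigma^{-k}Q(z_B)$ always holds. When all three inequalities hold, substituting them in (6) gives
$$\frac{w}{\Gamma(o)}\le\Lambda':=\frac{2\Lambda^2}{\zeta^2}\Big(\frac{4D^2}\sigma\Big)^k\le d^{O(1+\kappa)}.$$
So the event $w/\Gamma(o)>\Lambda'$ has measure $O(\zeta)$ under $P$, and hence under $\Gamma$.

Take $n=\lceil\Lambda'/\zeta^2\rceil$ proposals. By Lemma E.2, the output is within total variation $O(\zeta)$ of $\Gamma(\cdot\mid o)$, on average over $o\sim P$. Since $\|\Gamma-P\|_1\le3\zeta$, it is also within $O(\zeta)$ of $P(\cdot\mid o)$ on average. The $x$-marginal of $P(\cdot\mid o)$ is the posterior. Each proposal takes polynomial time, so the total time is $d^{O(1+\kappa)}$. ∎
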